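# Optimal versus myopic signaling over bacterial cables: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra model a bacterial cable as a finite electron queue whose ability to accept electrons is non-increasing in its charge and vanishes only when the queue is full. Under full causal channel state information (CSI), they express its asymptotic capacity as the maximum of a steady-state information rate. Their main theorem states that the maximizing mean input intensity never exceeds the *myopic* intensity, which maximizes the instantaneous rate. This paper gives a short proof under the same assumptions. An optimal policy is compared with two explicit competitors, using only finite weighted averages. The comparison needs no value function, induction or limit. It applies to every maximizer, in every state except the full one, where the intensity has no effect and may be set to the myopic value. A first-order perturbation then shows that the inequality is strict in all the other states.

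## I. Introduction

A bacterial cable is a chain of cells that relays electrons from a donor at one end to an acceptor at the other. A transmitter can signal over it by varying the electron supply. Doing so also charges the cable, and a charged cable admits fewer electrons. The input that conveys the most information now may therefore degrade the channel for later use.

Michelusi and Mitra [1] turn this trade-off into an optimization over state-dependent mean intensities. They prove that the optimal intensity is at most the myopic one [1, Theorem 1]. Their proof passes to a Markov decision process (MDP) and solves each value-iteration step in three cases. It then shows, by induction and a two-case derivative computation, that the finite-horizon value functions are monotone. Finally, it invokes the convergence of the finite-horizon policies.

Our contribution is a direct proof. Fix a state $s$, and let $T$ be the average information rate over the states above $s$. A policy that is myopic in all states up to $s$ achieves more than $T$, so the capacity exceeds $T$. Raising the intensity in state $s$ beyond its myopic value gains nothing in that state, and only adds weight to states whose average rate is $T$. Hence it cannot be optimal. We also show that the inequality is strict whenever the cable is not full.

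The myopic input is the one that is optimal for the static Poisson channel [2]. Bounds of the same type as that of [1] are familiar in the pricing of queues, where the structure of optimal state-dependent prices was studied as early as [3]. For loss systems, optimal prices are compared with the infinite-capacity prices in [4], through monotonicity of the relative value function. The bound by the myopic arrival rate is stated for reusable resources in [5, Lemma 1]. Myopic pricing with congestion-dependent demand is studied by MDP methods in [6]. A value-function proof, however much it is streamlined, must both establish monotonicity of that function and connect it to the steady-state optimum. Neither step occurs here.

Two earlier direct comparisons are closer to our method. In [7, Lemma 10], the best *constant* price in a loss system is compared with the myopic price through the blocking probability. In [8, Proposition 6], the product form of a birth-death distribution is used to compare expectations of a *fixed monotone* function under ordered arrival rates. We use the same classical product form. However, our policies depend on the state, and the rates being averaged depend on the policy and are not known in advance to be monotone. The competitor that is myopic up to $s$ is the ingredient we add to overcome this.

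Section II defines the optimization problem, and Section III states the results. Section IV illustrates the argument on a small cable, and Section V concludes. Complete proofs are in the appendices.

## II. System model

### A. Bacterial cable model

We use the model of [1]. The state $s\in\mathcal S=\{0,1,\dots,S_{\max}\}$ counts the electrons in the cable. The encoder selects an intensity $\lambda\in[\lambda_{\min},\lambda_{\max}]$, where $0<\lambda_{\min}<\lambda_{\max}$, and we write $\rho=\lambda_{\min}/\lambda_{\max}$. In state $s$, electrons enter at rate $A(s)\lambda$ and leave at rate $\mu(s)$. The following hypothesis, which is that of [1], is in force throughout.

**Assumption 1.** The functions $A$ and $\mu$ satisfy
$$
1=A(0)\ge A(1)\ge\dots\ge A(S_{\max}-1)>A(S_{\max})=0,
$$
$\mu(0)=0$, and $\mu(s)>0$ for $s>0$.

### B. Information rate

In [1], a random intensity $\lambda$ with mean $u$ has instantaneous information rate $A(s)\,\mathbb E[\lambda\log_2(\lambda/u)]$ in state $s$. A convex function lies below its chord, so for a given mean this rate is largest when $\lambda\in\{\lambda_{\min},\lambda_{\max}\}$. It then equals
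$$
I(u,s)=A(s)h(u),\qquad
h(u)=u\log_2\frac{\lambda_{\max}}{u}-\frac{\rho(\lambda_{\max}-u)}{1-\rho}\log_2\frac1\rho . \tag{1}
$$

A *policy* is a map $x:\mathcal S\to[\lambda_{\min},\lambda_{\max}]$ giving the mean intensity in each state. Its steady-state distribution is $w_x(t)/W_x$, where
$$
w_x(t)=\prod_{j=0}^{t-1}\frac{A(j)x(j)}{\mu(j+1)}>0,\qquad W_x=\sum_{t\in\mathcal S}w_x(t). \tag{2}
$$
Its average rate, and the largest such rate, are
$$
R(x)=\frac1{W_x}\sum_{t\in\mathcal S}w_x(t)\,I(x(t),t),\qquad C^*=\max_x R(x). \tag{3}
$$
The maximum exists because $R$ is continuous on a compact cube.

A policy attaining $C^*$ is called *optimal*. This is exactly the definition of $\bar\lambda^*$ in [1, Eq. (30)]. The interpretation of $C^*$ as the capacity for vanishing slot duration is due to [1]. It motivates the problem, but is neither used nor reproved here.

## III. Capacity analysis

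The function $h$ vanishes at $\lambda_{\min}$ and $\lambda_{\max}$, and $h''(u)=-1/(u\ln2)<0$. It therefore has a unique maximizer $m=\bar\lambda_{MP}$, the *myopic intensity*. This point lies in the interior of the interval, and $h(m)>0$. By Assumption 1,
$$
\begin{gathered}
I(u,t)\le I(m,t)\quad\text{for all } u \text{ and } t,\\
I(m,0)\ge\dots\ge I(m,S_{\max}-1)>I(m,S_{\max}).
\end{gathered}\tag{4}
$$
The proof of the main theorem uses no other property of $I$.

The intensity $x(S_{\max})$ has no effect on $R(x)$, since it does not occur in (2) and $I(\cdot,S_{\max})=0$. Any assertion about that coordinate, here or in [1], is thus a choice among ties. We adopt the convention $\bar\lambda^*(S_{\max})=\bar\lambda_{MP}$.

**Theorem 1** (Michelusi and Mitra [1]). *Under Assumption 1, every optimal policy $\bar\lambda^*$ satisfies $\bar\lambda^*(s)\le\bar\lambda_{MP}$ for all $s<S_{\max}$. With the convention above, the inequality holds for all $s\in\mathcal S$.*

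*Proof:* The argument is given in Appendix A.

The key feature of (2) is that the intensities in states $0,\dots,s$ multiply all the weights above $s$ by one common factor. They affect how much time the cable spends above $s$, but not the average rate it earns there.

Near $m$, reducing the intensity costs instantaneous rate only to second order, while it moves steady-state weight to first order. This rules out equality in Theorem 1.

**Proposition 1.** *Under Assumption 1, every optimal policy satisfies $\bar\lambda^*(s)<\bar\lambda_{MP}$ for all $s<S_{\max}$. In particular, the myopic policy $x\equiv\bar\lambda_{MP}$ has rate strictly below $C^*$.*

*Proof:* The argument is given in Appendix B.

## IV. Numerical results

One might try to prove Theorem 1 by showing that lowering an excessive intensity to $m$ improves *any* policy. The following example, which is not needed for the proofs, shows that this is false.

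Take $S_{\max}=3$, $\lambda_{\min}=1$ and $\lambda_{\max}=2$, so that $h(u)=2u-2-u\log_2u$ and $m=4/e\approx1.4715$. Let $A(0)=A(1)=A(2)=1$, $\mu(1)=9$ and $\mu(2)=\mu(3)=m$. By (3), the policy with intensities $(a,b,m)$ in states $0,1,2$ has rate
$$
\frac{9h(a)+a\,h(b)+(ab/m)\,h(m)}{9+a+2ab/m}.
$$

| Policy | Intensities | Rate |
|---|---|---|
| $x$: excessive in state 1 | $(1,\ 1.5,\ m)$ | 0.02059 |
| $y$: state 1 made myopic | $(1,\ m,\ m)$ | 0.02049 |
| $z$: states 0 and 1 made myopic | $(m,\ m,\ m)$ | 0.10946 |

Passing from $x$ to $y$ lowers the rate. The states above 1 have average rate $T=h(m)/2\approx0.06148$, which exceeds $R(x)$, so removing weight from them is harmful. But a policy whose rate is below $T$ is beaten by $z$, whose rate exceeds $T$. The policies $y$ and $z$ are the two competitors used in Appendix A.

## V. Conclusions

We have derived the main theorem of [1] from the steady-state formula by two comparisons, and shown that its inequality is strict whenever the cable is not full. The proof of the theorem rests only on the birth-death weights (2) and the ordering (4). It therefore applies unchanged to any other reward that satisfies (4) and for which the maximum in (3) is attained.

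## Appendix A: Proof of Theorem 1

Let $x$ be optimal and fix $s<S_{\max}$. Define the average rate above $s$ by
$$
T=\frac{\sum_{t>s}w_x(t)\,I(x(t),t)}{\sum_{t>s}w_x(t)}. \tag{5}
$$
By (2), the intensities $x(0),\dots,x(s)$ enter (5) only through the common factor $x(0)\cdots x(s)$, which cancels. Hence every policy that agrees with $x$ above $s$ has the same $T$.

*Step 1: $T<C^*$.* By (4), each rate averaged in (5) is at most $I(m,s)$, and the one at $t=S_{\max}$ is strictly smaller. Thus $T<I(m,s)$.

Let $z$ equal $m$ on $\{0,\dots,s\}$ and agree with $x$ above $s$. In each state $t\le s$, it earns $I(m,t)\ge I(m,s)>T$. Over the remaining states, it earns $T$ on average. Therefore $C^*\ge R(z)>T$.

*Step 2: $x(s)\le m$.* Let $y$ equal $m$ at $s$ and agree with $x$ elsewhere. The policies $x$ and $y$ have the same weights on $\{0,\dots,s\}$, the same rates below $s$, and the same average rate $T$ above $s$. Subtracting their sums in (3) gives
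$$
W_xR(x)=W_yR(y)+(W_x-W_y)\,T-w_y(s)\big[I(m,s)-I(x(s),s)\big]. \tag{6}
$$
Suppose that $x(s)>m$. Then $W_x>W_y$ by (2). Since $R(y)\le C^*$, $T<C^*$, and the bracket is non-negative by (4), we get
$$
W_xR(x)<W_yC^*+(W_x-W_y)C^*=W_xC^*.
$$
This contradicts $R(x)=C^*$. ∎

## Appendix B: Proof of Proposition 1

By Theorem 1, it suffices to exclude an optimal policy $y$ with $y(s)=m$ for some $s<S_{\max}$. Suppose there is one. Let $T$ be its average rate above $s$, and put $B=\sum_{t>s}w_y(t)>0$. Step 1 of Appendix A, applied to $y$, gives $T<C^*$.

For $0<\epsilon<m-\lambda_{\min}$, let $x$ equal $m-\epsilon$ at $s$ and agree with $y$ elsewhere. By (2), $W_x-W_y=-\epsilon B/m$. The derivation of (6) did not use the optimality of $x$, so (6) applies to this pair. With $R(y)=C^*$, it reads
$$
W_x\big[R(x)-C^*\big]=\frac{\epsilon B}{m}\,(C^*-T)-w_y(s)A(s)\big[h(m)-h(m-\epsilon)\big].
$$
The first term on the right is a positive constant times $\epsilon$. The second is $o(\epsilon)$, because $h'(m)=0$. Hence $R(x)>C^*$ for small $\epsilon$, which is impossible. ∎
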